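\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\spanv}[1]{\mathrm{sp}(#1)}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{On the Cost of Asynchronous Updates in\\ Value Iteration for Connected MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For MDPs whose optimal policy mixes in $m$ steps, we determine how long asynchronous Value Iteration with learning rate $\alpha\le 1/2$ can take to halve the span of a small error, once the gain is subtracted. The worst case is $\Theta(m/\alpha+\alpha m^2)$ sweeps if the states are updated in a fixed order, $(m/\alpha)e^{\Theta(\alpha^2m)}$ sweeps if the order may change, and $e^{\Theta(m)}/\alpha$ rounds if each state is updated once or twice per round. The best learning rate for sweeps is therefore of order $m^{-1/2}$. A simple centering rule attains the resulting $m^{3/2}$ complexity without knowing the gain, uniformly in the discount factor.
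\end{abstract}

\section{Introduction}\label{sec:intro}

Value Iteration is often run in place, so that each new value is used as soon as it is computed. In the maximum norm this is harmless: a pass through the states contracts the error by the usual factor, whatever the order. For a discount factor $\gamma$ close to $1$, however, the useful guarantees are in the span seminorm and come from mixing. For synchronous updates they go back at least to \cite{white,sf}. Mustafin, Olshevsky and Paschalidis \cite{mop} obtain a rate better than $\gamma$ assuming only that the optimal policy is unique and ergodic. Their synchronous result is developed further in \cite{mpop,msb}, and \cite{zc} gives explicit synchronous rates in terms of a condition number.

The paper \cite{mop} also considers asynchronous updates with a learning rate. It states a span contraction with an unspecified factor and leaves the discounted case open. This raises a quantitative question: \emph{if the optimal policy mixes quickly, how much of that speed survives asynchronous updates, and can the learning rate protect it?}

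\subsection{Motivation and contribution}

Let $m$ be the mixing time of the optimal policy and $\alpha\le1/2$ the learning rate. Table~\ref{tab} gives our answer. Each entry is both an upper and a lower bound, and none depends on the number of states. The first row is elementary and is included for comparison.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Updates in one round & Rounds to halve the span & With the best $\alpha$\\
\midrule
All states simultaneously & $\Theta(m/\alpha)$ & $\Theta(m)$\\
Each state once, fixed order & $\Theta\big(\frac m\alpha(1+\alpha^2m)\big)$ & $\Theta(m^{3/2})$\\[2pt]
Each state once, changing order & $\Theta\big(\frac m\alpha\big)\,e^{\Theta(\alpha^2m)}$ & $\Theta(m^{3/2})$\\[2pt]
Each state once or twice & $\frac1\alpha\,e^{\Theta(m)}$ & $e^{\Theta(m)}$\\
\bottomrule
\end{tabular}
\caption{Worst case for large $m$ under the average-reward criterion, with the gain subtracted and the initial span at most the action gap. The last condition is void in policy evaluation.}\label{tab}
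\end{table}

Thus merely reordering Gauss--Seidel sweeps can slow the algorithm exponentially, on an MDP where every fixed order takes polynomial time. A learning rate of order $m^{-1/2}$ prevents this. Once update frequencies may differ by a factor of two, no constant learning rate does. Our theorems also cover large initial errors and $\gamma<1$. For sweeps, we give a centered version of the algorithm whose rate does not deteriorate as $\gamma\to1$.

Geometric convergence of asynchronous averaging is classical \cite{lm}, \cite[Chapter 7]{bt}, but those bounds rest on products of transition probabilities and are not controlled by the mixing time. Updates at random times are studied in \cite{epp}. Exponential slowdowns are known when the underlying graph changes \cite{akl,ot}, and for Gibbs sampling with stale reads \cite{dor}. In our examples the matrix is fixed and nothing stale is read. The closest idea is due to Boczkowski, Peres and Sousi \cite{bps}. They show that time-independent changes of laziness can alter the mixing time of a directed walk polynomially, by tuning travel times around cycles. We tune travel times through the update order, and then use time dependence to lock the phase of the walk.

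\section{Problem formulation}\label{sec:problem}

Let $(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$ be a finite MDP with $\gamma\in(0,1]$ and Bellman operator
\[
\mathcal TV(s)=\max_a\,[r(s,a)+\gamma P_a(s)V].
\]
Fix a solution of $\mathcal TV^*=V^*+g\one$. For $\gamma<1$ we take $g=0$, so that $V^*$ is the optimal value. For $\gamma=1$, the number $g$ is the optimal gain. We assume that a solution exists, which is the case when some policy is irreducible \cite{puterman}. The loss of an action is
\[
\Delta(s,a)=V^*(s)+g-r(s,a)-\gamma P_a(s)V^*\ge0 .
\]

\begin{algorithm}[h]
\caption{Asynchronous Value Iteration}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input} $V=V_0$, learning rate $\alpha$, offset $\rho$, schedule $\mathcal S_1,\mathcal S_2,\ldots\subseteq\mathcal S$.
\FOR{steps $t=1,2,\dots$}
\STATE For all $s\in\mathcal S_t$ simultaneously, set $V(s)\leftarrow(1-\alpha)V(s)+\alpha(\mathcal TV(s)-\rho)$.
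\ENDFOR
\end{algorithmic}
\end{algorithm}

With $\rho=0$, Algorithm~\ref{alg} is the iteration of \cite{mop}. A \emph{$\kappa$-round} is a block of consecutive steps that updates every state at least once and at most $\kappa$ times. A \emph{sweep} is a $1$-round. We study three nested classes of schedules:
\begin{itemize}
\item[(a)] \textbf{Fixed order:} one sweep is repeated forever.
\item[(b)] \textbf{Changing order:} an arbitrary sequence of sweeps.
\item[(c)] \textbf{Uneven frequencies:} an arbitrary sequence of $\kappa$-rounds. The schedules of \cite[Assumption 3.11]{mop} belong to this class, with $\kappa=B$.
\end{itemize}
We write $V_k$ for the values after $k$ rounds, $e_k=V_k-V^*$, and $\spanv e=\max e-\min e$.

\section{Main results}\label{sec:results}

\subsection{Upper bounds}

We use quantitative forms of the two assumptions of \cite{mop}.

\begin{assumption}\label{ass:gap}
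There are a policy $\pi^*$ and $\delta>0$ with $\Delta(s,\pi^*(s))=0$ and $\Delta(s,a)\ge\delta$ for all $s$ and all $a\ne\pi^*(s)$. With one action per state, $\delta=\infty$.
\end{assumption}

\begin{assumption}\label{ass:mix}
The transition matrix $P$ of $\pi^*$ satisfies $\|P^m(s,\cdot)-P^m(s',\cdot)\|_{\rm TV}\le1/4$ for all $s,s'$, where $m$ is a positive integer.
\end{assumption}

Nothing is assumed about the chains of other policies. With $\kappa=1$ in classes (a) and (b), put
\[
\beta=1-\alpha(1-\gamma),\qquad H_N=\alpha\sum_{k=0}^{N-1}\beta^k,\qquad
\theta=\frac{(1-\alpha)^{-\kappa}-1}{\alpha}-1 .
\]
For sweeps, $\theta=\alpha/(1-\alpha)$.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{ass:gap} and \ref{ass:mix} hold and let $0<\alpha\le1/2$. According to the class of the schedule, set
\[
\begin{array}{lll}
\text{\rm(a)} & K=\lceil 4(m+2+32\alpha^2m^2)/\alpha\rceil, & \omega=1/4;\\[2pt]
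\text{\rm(b)} & K=\lceil 6m/\alpha\rceil, & \omega=\frac1{15}e^{-725\alpha^2m};\\[2pt]
\text{\rm(c)} & K=\lceil 4m/\alpha\rceil, & \omega=\frac38e^{-8\kappa m}.
\end{array}
\]
Let $\psi(R)=R-\omega\min(R,\delta)$, and let $\psi^j$ be its $j$-th iterate. Then for every $N$,
\begin{equation}\label{eq:upper}
\spanv{e_N}\le\psi^{\lfloor N/K\rfloor}\big(\spanv{e_0}\big)+\theta H_N\,\big\|(g-\rho)\one-(1-\gamma)e_0\big\|_\infty .
\end{equation}
\end{theorem}

\begin{proof}
See Subsection \ref{ssec:upper}.
\end{proof}

If $\gamma=1$, $\rho=g$ and $\spanv{e_0}\le\delta$, the span is halved within $K\lceil1/\omega\rceil$ rounds. These are the upper bounds in Table~\ref{tab}.

The last term of \eqref{eq:upper} cannot be dropped. Take two states, all transition probabilities $1/2$, $r\equiv1$, $\gamma=1$ and $\rho=0$. Updating state $1$ and then state $2$ maps $x=e(1)-e(2)$ to $(1-\alpha/2)^2x-\alpha^2/2$, so the span tends to $2\alpha/(4-\alpha)>0$. In particular, the case $\gamma=1$ of \cite[Theorem 3.12]{mop} has to be read with the gain subtracted. A related bias in asynchronous Q-learning is identified in \cite{cn}.

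\subsection{Lower bounds}

One chain for each $m$ serves for all learning rates and all three classes.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,m_0>0$ with the following property. For every $m\ge m_0$ there is an irreducible aperiodic chain on $O(m^2)$ states that satisfies Assumption~\ref{ass:mix}. Regard it as an MDP with one action and zero rewards. For all $\alpha,\gamma\in(0,1]$ and each of the classes {\rm(a)}, {\rm(b)} and {\rm(c)} with $\kappa=2$, there are a schedule in the class and a vector $V_0$ such that
\[
\spanv{e_k}>\tfrac12\spanv{e_0}\qquad\text{for all}\quad k\le\frac c\alpha\min\Big\{\Lambda,\frac1{1-\gamma}\Big\},
\]
where
\[
\text{\rm(a)}\ \ \Lambda=m(1+\alpha^2m),\qquad
\text{\rm(b)}\ \ \Lambda=m\,e^{c\alpha^2m},\qquad
\text{\rm(c)}\ \ \Lambda=e^{cm}.
\]
This remains true if the offset is changed between rounds by an arbitrary rule. In {\rm(a)} and {\rm(b)} the states are updated one at a time.
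\end{theorem}

\begin{proof}
See Subsection \ref{ssec:lower}.
\end{proof}

Discounting alone halves the maximum norm of the error in $O(1/(\alpha(1-\gamma)))$ rounds. Theorem~\ref{thm:lower} says that, in the worst case, mixing improves on this order only when the horizon $1/(1-\gamma)$ exceeds $\Lambda$.

\subsection{Unknown gain and the discounted case}

For sweeps, the last term of \eqref{eq:upper} can be removed by adjusting $\rho$ from the growth of one reference value, as in relative Value Iteration \cite{white,bertsekas}. Fix a state $s_0$. An \emph{epoch} of length $N$ runs $N$ sweeps from the current $(V,\rho)$, obtains $V'$, and records $d=V'(s_0)-V(s_0)$.
\begin{itemize}
\item A \emph{calibration} epoch discards $V'$ and sets $\rho\leftarrow\rho+d/H_N$.
\item A \emph{regular} epoch sets $V\leftarrow V'$ and $\rho\leftarrow\rho+d/H_N-(1-\gamma)d$.
\end{itemize}

\begin{theorem}\label{thm:center}
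Let Assumptions \ref{ass:gap} and \ref{ass:mix} hold, let $\gamma\in(0,1]$ and $0<\alpha\le1/9$, and let the schedule be in class {\rm(a)} or {\rm(b)}, with $K,\omega$ as in Theorem~\ref{thm:upper}. Put $R_0=\spanv{e_0}$ and let $N\ge K\lceil3\max(1,R_0/\delta)/\omega\rceil$ be a power of two. Start from $\rho=\mathcal TV_0(s_0)-V_0(s_0)$, run calibration epochs of lengths $1,2,4,\dots,N/2$, and continue with regular epochs of length $N$. After $j$ regular epochs,
\[
\spanv{V-V^*}\le(5/8)^jR_0 .
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:center}.
\end{proof}

\begin{corollary}
With $\alpha=1/(27\sqrt m)$, this procedure reaches $\spanv{V-V^*}\le\epsilon\le R_0/2$ after
\[
\mathcal O\Big(m^{3/2}\max(1,R_0/\delta)\,\log(R_0/\epsilon)\Big)
\]
sweeps, for every $\gamma\in(0,1]$ and every sequence of update orders. If $\epsilon<\delta$, the greedy policy is then $\pi^*$. No constant learning rate and no rule for the offset improves the factor $m^{3/2}$, even in class {\rm(a)}.
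\end{corollary}

\begin{proof}
In class (b) we have $K=O(m^{3/2})$ and $\omega\ge1/41$, and calibration takes fewer than $N$ sweeps. An error of span below $\delta$ cannot make up for a loss of $\delta$, so the greedy action is optimal. The last claim follows from Theorem~\ref{thm:lower}(a) with $\gamma=1$, since $m/\alpha+\alpha m^2\ge2m^{3/2}$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Key idea of the proofs}\label{ssec:idea}

Represent discounting by an absorbing state $\partial$, which every action enters with probability $1-\gamma$. Let $\hat P$ be the resulting matrix of $\pi^*$. Updating $\partial$ has no effect, and we regard it as updated in the first step of every round. For $s,s'\in\mathcal S$ and $J\ge m$,
\begin{equation}\label{eq:mix}
\|\hat P^J(s,\cdot)-\hat P^J(s',\cdot)\|_{\rm TV}=\gamma^J\|P^J(s,\cdot)-P^J(s',\cdot)\|_{\rm TV}\le1/4 .
\end{equation}

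Under $\pi^*$, the linear part of step $t$ is the stochastic matrix $\mathrm{Id}+\alpha D_t(\hat P-\mathrm{Id})$, where $D_t$ is the diagonal indicator of $\mathcal S_t$. Let $M$ be the product of these matrices over a block of rounds. The row $M(s,\cdot)$ is the law of a \emph{walker} that starts at $s$ and reads the steps backwards. Whenever its current state is updated, it makes a $\hat P$-transition, called a jump, with probability $\alpha$.

Let $X_0=s,X_1,\dots$ be its successive states, and let $\xi_i$ be the number of attempts it needs to jump from $X_i$. Then $X$ is a $\hat P$-chain. The $\xi_i$ are independent of $X$ and of each other, and are geometric on $\{1,2,\dots\}$ with mean $1/\alpha$. Number the rounds $1,2,\dots$ as the walker meets them, extending the schedule within its class if necessary. Let $T_i$ be the round in which the walker jumps from $X_i$, and put $T_{-1}=0$.

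Call a transition $x\to y$ \emph{fast} in a sweep if the algorithm updates $y$ strictly before $x$, and \emph{slow} otherwise. After a fast transition the walker gets another attempt in the same sweep. So for sweeps,
\begin{equation}\label{eq:times}
T_i=T_{i-1}+\xi_i-\chi_i ,
\end{equation}
where $\chi_0=0$ and $\chi_i$ indicates that $X_{i-1}\to X_i$ is fast in sweep $T_{i-1}$.

The order cannot change the path of the walker. It can only shift each jump time by one unit, against a noise of variance about $1/\alpha^2$. Undoing such shifts over $m$ jumps has probability $e^{-\Theta(\alpha^2m)}$, which is the source of the exponent.

We will twice use the fact that shifting a unimodal law on $\mathbb Z$ by $d$ moves it in total variation by at most $|d|$ times its largest atom.

\subsection{Proof of Theorem \ref{thm:upper}}\label{ssec:upper}

Say that a block has \emph{overlap} $\omega$ if $\sum_y\min\{M(s,y),M(s',y)\}\ge\omega$ for all $s,s'\in\mathcal S$.

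\begin{lemma}\label{lem:overlap}
In each class, every block of $K$ rounds has overlap $\omega$.
\end{lemma}

\begin{proof}
Two walkers that jump from the same state at the same step can be coupled to agree afterwards. For sweeps, the pair $(X_J,T_J)$ determines that state and step. It is then enough to show, for some $J$, that the laws of this pair from $s$ and from $s'$ have common mass at least $\omega$ on $\{T_J\le K\}$.

\emph{Class (a).} Let $J=m+\lceil32\alpha^2m^2\rceil$ and $\Xi=\xi_0+\dots+\xi_J$, so that $T_J=\Xi-\sum_{i\le J}\chi_i$. Here $\chi_i$ depends only on $(X_{i-1},X_i)$. By \eqref{eq:mix}, the two paths can be coupled to agree from index $m$ on with probability at least $3/4$. Their sums $\sum\chi_i$ then differ by at most $m$.

The law of $\Xi$ is log-concave, with variance $(J+1)(1-\alpha)/\alpha^2\ge16m^2$. Every atom of a log-concave law on $\mathbb Z$ is at most the reciprocal of its standard deviation \cite[Theorem 1.1]{bmm}. Hence, given such paths, the two times $T_J$ can be made equal with probability at least $3/4$. Markov's inequality gives $\Pr(T_J>K)\le1/4$. The overlap is at least $9/16-1/4>1/4$.

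\emph{Class (b).} We compare with the synchronous walker, for which $\chi_i\equiv0$. A comparison jump by jump would cost order $\alpha$ per jump, because of the edge of the geometric law. Grouping the jumps in threes reduces the cost to order $\alpha^2$.

Condition on the whole path $X$ and on $T_0,\dots,T_i$, where $i\ge-1$. Let $f$ be the law of $T_{i+3}-T_i$. The synchronous counterpart is
\[
f_0(x)=\binom{x-1}{2}\alpha^3(1-\alpha)^{x-3}\quad(x\ge3),\qquad f_0(x)=0\quad(x\le2).
\]
By \eqref{eq:times}, a given triple of nonnegative increments with sum $x\ge3$ has probability at most $\alpha^3(1-\alpha)^{x-3}$. If all three are positive, its probability is at least $\alpha^3(1-\alpha)^x$. There are $\binom{x+2}{2}-\binom{x-1}{2}=3x$ triples with a zero entry. Therefore
\[
(1-\alpha)^3f_0(x)\le f(x)\le f_0(x)+3x\alpha^3(1-\alpha)^{x-3}\qquad(x\ge3).
\]
Since $f\ge f_0/8$ and $x^2\le9\binom{x-1}2$, this gives
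\[
\frac{(f(x)-f_0(x))^2}{f(x)}\le72\alpha^2f_0(x)+648\alpha^3(1-\alpha)^{x-3}\qquad(x\ge3).
\]
The ten triples with sum at most $2$ have total probability at most $10\alpha^3\le5\alpha^2$. Summing over the support of $f$,
\begin{equation}\label{eq:chi}
\sum_x\frac{f_0(x)^2}{f(x)}=1+\sum_x\frac{(f(x)-f_0(x))^2}{f(x)}\le1+725\alpha^2 .
\end{equation}

Let $J=3m-1$. Let $\mu_s$ and $\mu^0_s$ be the laws of $(X_J,T_J)$ for the actual and the synchronous walker started at $s$. Apply \eqref{eq:chi} to the $m$ triples, starting from the last one, and average over $X$. Passing to a marginal cannot increase this type of sum, by Cauchy--Schwarz. Thus $\sum(\mu_s^0)^2/\mu_s\le e^{725\alpha^2m}$.

Let $\nu=\min(\mu^0_s,\mu^0_{s'})$, restricted to $\{T_J\le K\}$. For the synchronous walker, $T_J$ is independent of $X$ and has mean $3m/\alpha\le K/2$. So $\nu$ has mass at least $\frac34\cdot\frac12$. By Cauchy--Schwarz,
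\[
\frac9{64}\le\sum_{T_J\le K}\min(\mu_s,\mu_{s'})\cdot\sum\frac{\nu^2}{\min(\mu_s,\mu_{s'})}
\le2e^{725\alpha^2m}\sum_{T_J\le K}\min(\mu_s,\mu_{s'}).
\]
The claim follows because $9/128>1/15$.

\emph{Class (c).} Fix a path $x_0,\dots,x_m$ and rounds $1\le k_0<\dots<k_m\le K$. Given the path, the synchronous walker has these jump times with probability at most $\alpha^{m+1}$. Require the actual walker to jump from each $x_i$ at the first update of $x_i$ that it meets in round $k_i$. This prescribes $m+1$ successes and at most $\kappa(K-1)$ failures. Its probability is at least
\[
\alpha^{m+1}(1-\alpha)^{\kappa(K-1)}\ge\alpha^{m+1}e^{-8\kappa m}.
\]
The step of the last jump is determined by $(x_m,k_m)$. As in class (b), the synchronous laws of $(X_m,T_m)$ have common mass at least $3/8$ on $\{T_m\le K\}$. Summing over paths and times gives overlap $\frac38e^{-8\kappa m}$.
\end{proof}

We now return to the nonlinear iteration. For a given block, let $F_b(u)$ be the result of applying to $u$ the updates
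\[
u(s)\leftarrow(1-\alpha)u(s)+\alpha\Big(b+\max_a\,[\gamma P_a(s)u-\Delta(s,a)]\Big).
\]
For any state $s_0$, Algorithm~\ref{alg} maps the error $e$ over this block to
\begin{equation}\label{eq:decomp}
e(s_0)\one+F_b(u),\qquad\text{where}\quad u=e-e(s_0)\one,\quad b=g-\rho-(1-\gamma)e(s_0).
\end{equation}

\begin{lemma}\label{lem:gap}
If $\min u\le0\le\max u$ and the block has overlap $\omega\ge0$, then the entries of $F_0(u)$ lie in $[\min u,\max u]$, and $\spanv{F_0(u)}\le\spanv u-\omega\min(\spanv u,\delta)$.
\end{lemma}

\begin{proof}
Set $u(\partial)=0$ and view $F_0$ as the monotone iteration of the undiscounted MDP on $\mathcal S\cup\{\partial\}$. We may assume that $R=\spanv u>0$. Put $\lambda=\min(1,\delta/R)$ and $\bar u=\lambda u+(1-\lambda)(\max u)\one\ge u$. On vectors of span at most $\delta$ the action $\pi^*(s)$ attains the maximum, and the resulting linear step does not increase the span. Hence $F_0(\bar u)=M\bar u$. Always choosing $\pi^*$ shows that $F_0(u)\ge Mu$. Therefore
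\[
\lambda Mu+(1-\lambda)(\min u)\one\le F_0(u)\le\lambda Mu+(1-\lambda)(\max u)\one .
\]
The span of $Mu$ over $\mathcal S$ is at most $(1-\omega)R$, so that of $F_0(u)$ is at most $R-\omega\lambda R$.
\end{proof}

\begin{lemma}\label{lem:drift}
For a block of $N$ rounds, $F_b(u)=F_0(u)+bz$ with $H_N\le z(s)\le(1+\theta)H_N$ for all $s\in\mathcal S$.
\end{lemma}

\begin{proof}
Let $b\ne0$, and let $z$ be the difference of the two runs divided by $b$. It starts at zero. Each update has the form $z(s)\leftarrow(1-\alpha)z(s)+\alpha(1+\gamma\bar z)$ for some $\bar z\in[\min z,\max z]$. Suppose that at the start of a round the entries lie in $[x,y]$, where $0\le x\le y$ and $(1-\gamma)y\le1$.

During the round all entries stay at least $x$, and every updated entry is at least $\alpha+\beta x$. This gives the lower bound.

For the upper bound, put $\bar\alpha=1-(1-\alpha)^\kappa$ and define $y'$ by $y'=(1-\bar\alpha)y+\bar\alpha(1+\gamma y')$. Equivalently,
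\[
y'=y+\alpha'\big(1-(1-\gamma)y\big),\qquad\alpha'=\frac{\bar\alpha}{1-\gamma\bar\alpha}.
\]
By induction on the steps, an entry updated $j\le\kappa$ times is at most
$(1-\alpha)^jy+(1-(1-\alpha)^j)(1+\gamma y')\le y'$.
We have $\alpha\le\alpha'\le(1+\theta)\alpha$ and $\alpha'(1-\gamma)\le1$. So $(1-\gamma)y'\le1$, and after $N$ rounds all entries are at most $\alpha'\sum_{k<N}(1-\alpha'(1-\gamma))^k\le(1+\theta)H_N$.
\end{proof}

To finish, let $G_k=\|(g-\rho)\one-(1-\gamma)e_k\|_\infty$. Then $G_k\le\beta^kG_0$. This is trivial for $\gamma=1$. For $\gamma<1$, each round contracts the maximum-norm distance to $V^*-\rho\one/(1-\gamma)$ by the factor $\beta$. Equation \eqref{eq:decomp} and the three lemmas give
\[
\spanv{e_{k+K}}\le\psi\big(\spanv{e_k}\big)+\theta H_K\beta^kG_0 .
\]
The analogous bound with $\omega=0$ holds for a final incomplete block. The function $\psi$ is nondecreasing and $1$-Lipschitz, and $H_{k+j}=H_k+\beta^kH_j$. Induction over the blocks yields \eqref{eq:upper}. \qed

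\subsection{Proof of Theorem \ref{thm:lower}}\label{ssec:lower}

\paragraph{Step 1: the chain.}
Let $\ell$ be the largest multiple of $4$ with $514\ell\le m$. Take a hub $o$. For each $L\in\{\ell+1,\dots,2\ell\}$ and $\zeta\in\{0,1\}$, attach a directed cycle $o=x_0\to x_1\to\dots\to x_L=o$, called a \emph{petal}. Different petals share only the hub. The states are the pairs $(x,\sigma)$ with $\sigma=\pm1$. At the hub, the chain picks a petal uniformly and follows it. On the last edge, its sign is multiplied by $(-1)^\zeta$. This chain is irreducible and aperiodic and has $O(m^2)$ states.

From any state, the chain reaches the hub after a deterministic number of steps less than $2\ell$. Consider the next $256$ petals, which are completed by time $514\ell$. The final sign is uniform and independent of their lengths. Each length has the form $\ell+U+(\ell/2)B$, with $U$ uniform on $\{1,\dots,\ell/2\}$ and $B$ an independent fair bit. Given all the $U$'s but the first, the total length is a constant plus $U+(\ell/2)\mathrm{Bin}(256,1/2)$. This law is unimodal, with atoms at most $\frac2\ell\cdot\frac1{16}$. A shift by less than $2\ell$ moves it by at most $1/4$. So two copies of the chain can be coupled to meet by time $m$ with probability at least $3/4$, and Assumption~\ref{ass:mix} holds.

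\paragraph{Step 2: offsets and discounting.}
We have $V^*=0$. Our schedules update $(x,+1)$ and $(x,-1)$ together. These two states are not adjacent, so they may equally be updated one after the other. We describe schedules and paths on the unsigned graph.

Let $A(x)=(V(x,+1)-V(x,-1))/2$. The offsets cancel in the evolution of $A$, the norm $\|A\|_\infty$ never increases, and $\spanv V\ge2\|A\|_\infty$. We will choose $V_0(x,-\sigma)=-V_0(x,\sigma)\in\{\pm1\}$. It then suffices to show that $A(o)>1/2$ at one sufficiently late time $k$.

From now on the walker is the undiscounted one, started at $(o,+1)$. At time $k$,
\[
A(o)=\E\big[\gamma^{\text{number of jumps}}\,V_0(\text{final state})\big].
\]
Suppose that, for some $I$ with $(1-\gamma)I\le1/8$,
\begin{equation}\label{eq:goal}
\Pr\big(\text{at most $I$ jumps by time $k$, and $V_0(\text{final state})=1$}\big)\ge7/8 .
\end{equation}
Then $A(o)\ge(7/8)^2-1/8>1/2$, as required.

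For a first bound, take $V_0(x,\sigma)=\sigma$. Update the hub first, and then each petal in increasing order of the index. The first $\ell+1$ jumps occur in distinct sweeps, with probability $\alpha$ per sweep. By Markov's inequality, \eqref{eq:goal} holds with $I=\min\{\ell,1/(8(1-\gamma))\}$ for all $k\le I/(8\alpha)$.

Let $C_0$ be a large absolute constant. For small enough $c$, this bound proves the theorem when $1/(1-\gamma)\le C_0m$, and proves (a) and (b) when $\alpha^2m\le C_0$. Also, (c) follows from (b) when $\alpha>1/2$. We may therefore assume that $1/(1-\gamma)>C_0m$, that $\alpha^2m>C_0$ in (a) and (b), and that $\alpha\le1/2$ in (c).

\paragraph{Step 3: a timetable.}
In (a) and (b) we measure time, including the $T_i$, in sweeps. In (c) we measure it in steps, two to a round. Choose an integer period $p$, and for each petal a \emph{pace} $w$, as follows:
\[
\begin{array}{lll}
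\text{(a), (b):} & p=\ell/4, & w=1/\alpha-v\ \text{ with } v\in[1/4,3/4];\\[2pt]
\text{(c):} & p=2\lfloor\ell/(40\alpha)\rfloor, & w\in[1.2/\alpha,\,1.3/\alpha].
\end{array}
\]
In both cases $Lw$ ranges over an interval longer than $2p$. So we can require that $Lw\equiv\zeta p\pmod{2p}$. Note that $w\ge1/(4\alpha)$ and $p\le\ell/(4\alpha)$. For large $C_0$ and $m_0$ we also have $1/\alpha\le p/1000$.

On each petal put $\phi(x_i)=iw$ for $0\le i<L$. Let $\Phi_i$ be the sum of the paces of the first $i$ edges used by the walker. Then $\Phi_i=\phi(X_i)+n_ip$ for an integer $n_i$, and the sign of the walker at $X_i$ is $(-1)^{n_i}$. Define its \emph{delay} by $Y_i=T_i-\Phi_i$. With $[\,\cdot\,]$ denoting a nearest integer, set
\[
V_0(x,\sigma)=\sigma\,(-1)^{[\phi(x)/p]} .
\]

Below we specify an update pattern for each $t\in\mathbb Z$, periodic with period $p$. The algorithm runs the patterns $0,-1,-2,\dots$. Thus, when $k$ is a multiple of $p$, the walker meets the patterns $1,2,\dots,k$ in this order.

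Suppose that an integer $I$ satisfies $5\ell\le I\le1/(8(1-\gamma))$ and that, with probability at least $7/8$,
\begin{equation}\label{eq:ontime}
|Y_i|\le p/4\quad\text{and}\quad T_i-T_{i-1}\le p/20\qquad\text{for all }0\le i\le I .
\end{equation}
Let $k$ be the least multiple of $2p$ with $k\ge I/(8\alpha)$. Since $p\le I/(20\alpha)$, on the event \eqref{eq:ontime} we have $k<I/(4\alpha)-p/4\le T_I$. So at time $k$ the walker is at some $X_i$ with $i\le I$ and $T_{i-1}\le k<T_i$. It follows that $|k-\Phi_i|<p/2$, and hence $[\phi(X_i)/p]=k/p-n_i\equiv n_i\pmod2$. This gives \eqref{eq:goal}, so the span is not halved up to time $I/(8\alpha)$.

It remains to establish \eqref{eq:ontime} for some $I\ge5\ell$ that is at least a constant multiple of $\Lambda$. We can then lower $I$ to $\lfloor1/(8(1-\gamma))\rfloor$ if necessary.

\paragraph{Step 4: fixed order.}
Any labeling of the edges as fast or slow that uses both labels on every petal is realized by some order of the states. Indeed, each label says which endpoint is updated first. The only cycles of the underlying undirected graph are the petals, and none of them is oriented consistently by these constraints.

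For (a), make $x_i\to x_{i+1}$ fast exactly when $\lfloor(i+1)v\rfloor>\lfloor iv\rfloor$. Both labels occur on every petal. Put
\[
W_j=\sum_{i=0}^j(\xi_i-1/\alpha),\qquad W_{-1}=0 .
\]
Over an initial segment of a petal, the sum of $v-\chi$ lies in $[0,1)$. So \eqref{eq:times} gives
\[
|Y_i|\le1/\alpha+|W_i|+1+i/\ell .
\]
Take $I+1=\lfloor\alpha^2p^2/20000\rfloor$. Then $I$ has order $\alpha^2m^2$, and $I\ge5\ell$ for large $C_0$. By Kolmogorov's inequality, $\max_{i\le I}|W_i|\le p/50$ with probability at least $7/8$. On this event $|Y_i|\le p/4$ and $\xi_i\le1/\alpha+p/25\le p/20$ for all $i\le I$. This proves \eqref{eq:ontime}, and hence (a).

\paragraph{Step 5: changing order and uneven frequencies.}
Call $x$ \emph{late} at time $t$ if $t-\phi(x)\in(0,p/2]+p\mathbb Z$. Our schedules speed up the walker at late states.
\begin{itemize}
\item In (b), the edges leaving $x$ are fast in pattern $t$ exactly when $x$ is late. Along a petal, $\phi$ covers a range of at least $p$ in increments of at most $p/2$. So both labels occur and the pattern is realized by an order.
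\item In (c), pattern $t$ updates all states if $t$ is odd, and only the late states if $t$ is even. Two consecutive steps form a $2$-round.
\end{itemize}

Let $\eta=10^{-3}$ in (b) and $\eta=10^{-3}/\alpha$ in (c). In both cases $\eta(\ell+1)\le0.021p$ for large $m_0$. Consider the event
\begin{equation}\label{eq:noise}
|W_j-W_i|\le\eta(\ell+j-i)\qquad\text{for all }-1\le i\le j\le I .
\end{equation}
Split the increments of $W$ into windows of length $\ell$. The event \eqref{eq:noise} holds if, in each window, $W$ stays within $\eta\ell/4$ of its value at the start of that window. Since $\Pr(\alpha\xi_i>x)\le e^{1-x}$, there is an absolute constant $C$ with $\E e^{\lambda(\xi_i-1/\alpha)}\le e^{C\lambda^2/\alpha^2}$ for $|\lambda|\le\alpha/2$. Apply the exponential maximal inequality in each window, with $|\lambda|$ a small multiple of $\alpha^2\eta$. It shows that \eqref{eq:noise} fails with probability at most
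\[
2(I/\ell+1)\,e^{-c_1\alpha^2\eta^2\ell},
\]
where $c_1>0$ is absolute. Take $I=\lfloor\ell e^{c_1\alpha^2\eta^2\ell}/32\rfloor$. For large $C_0$ and $m_0$, the failure probability is at most $1/8$ and $I\ge5\ell$. The exponent has order $\alpha^2m$ in (b) and order $m$ in (c), as needed.

We claim that \eqref{eq:noise} implies \eqref{eq:ontime}. First, $\xi_i\le1/\alpha+\eta(\ell+1)\le p/40$, so $T_i-T_{i-1}\le2\xi_i\le p/20$. Since also $w\le p/20$, we get $|Y_0|\le p/20$ and $|Y_i-Y_{i-1}|\le p/20$.

Suppose that $j\le I$ is the first index with $|Y_j|>p/4$. Let $i<j$ be the last index with $|Y_i|\le p/20$. Then $Y_i,\dots,Y_j$ all have the same strict sign and modulus at most $0.3p$. Consider an index $h$ with $i<h\le j$.

In (b), $\chi_h=1$ exactly when $Y_{h-1}>0$, and $Y_h-Y_{h-1}=\xi_h-1/\alpha+v-\chi_h$. Hence
\[
Y_h-Y_{h-1}\ \begin{cases}\le(\xi_h-1/\alpha)-1/4&\text{if the sign is positive},\\ \ge(\xi_h-1/\alpha)+1/4&\text{if it is negative}.\end{cases}
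\]
In (c), the walker waits at $X_h$ during times $t$ with $t-\Phi_h\in(Y_h-p/20,Y_h]$. If the sign is positive, $X_h$ is late at all these times, so $T_h-T_{h-1}=\xi_h$. If it is negative, $X_h$ is late at none of them, so $T_h-T_{h-1}\ge2\xi_h-1$. Using $\alpha\le1/2$, we get
\[
Y_h-Y_{h-1}\ \begin{cases}\le(\xi_h-1/\alpha)-0.2/\alpha&\text{if the sign is positive},\\ \ge2(\xi_h-1/\alpha)+0.2/\alpha&\text{if it is negative}.\end{cases}
\]
In all cases the drift towards zero is at least $2\eta$ per jump. Summing over $h$ and using \eqref{eq:noise} gives $|Y_j|\le|Y_i|+2\eta\ell<p/10$, a contradiction. This proves \eqref{eq:ontime}, and hence (b) and (c). \qed

\section{Conclusion}\label{sec:conclusion}

The benefit that Value Iteration draws from a rapidly mixing optimal policy depends on the update schedule. For in-place sweeps, the worst-case slowdown is linear in $\alpha^2m$ when the order is fixed and exponential in $\alpha^2m$ when it changes. With uneven frequencies it is exponential in $m$ at every learning rate. We do not claim that our dependence on $\kappa$ or on $R_0/\delta$ is optimal, and the centering rule needs upper bounds on $m$ and $R_0/\delta$ to set its parameters.

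\begin{thebibliography}{99}\small
\bibitem{akl} C. Avin, M. Kouck\'y and Z. Lotker. How to explore a fast-changing world. \emph{ICALP}, 2008.
\bibitem{bertsekas} D. P. Bertsekas. A new value iteration method for the average cost dynamic programming problem. \emph{SIAM J. Control Optim.} 36(2):742--759, 1998.
\bibitem{bt} D. P. Bertsekas and J. N. Tsitsiklis. \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.
\bibitem{bmm} S. G. Bobkov, A. Marsiglietti and J. Melbourne. Concentration functions and entropy bounds for discrete log-concave distributions. arXiv:2007.11030.
\bibitem{bps} L. Boczkowski, Y. Peres and P. Sousi. Sensitivity of mixing times in Eulerian digraphs. arXiv:1603.05639.
\bibitem{cn} Z. Chen and P. Nanda. From set convergence to pointwise convergence: finite-time guarantees for average-reward Q-learning with adaptive stepsizes. arXiv:2504.18743.
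\bibitem{dor} C. De Sa, K. Olukotun and C. R\'e. Ensuring rapid mixing and low bias for asynchronous Gibbs sampling. arXiv:1602.07415.
\bibitem{epp} D. Elboim, Y. Peres and R. Peretz. The asynchronous DeGroot dynamics. arXiv:2209.05764.
\bibitem{lm} B. Lubachevsky and D. Mitra. A chaotic asynchronous algorithm for computing the fixed point of a nonnegative matrix of unit spectral radius. \emph{J. ACM} 33(1):130--150, 1986.
\bibitem{mop} A. Mustafin, A. Olshevsky and I. Ch. Paschalidis. On value iteration convergence in connected MDPs. arXiv:2406.09592.
\bibitem{mpop} A. Mustafin, A. Pakharev, A. Olshevsky and I. Ch. Paschalidis. Geometric re-analysis of classical MDP solving algorithms. arXiv:2503.04203.
\bibitem{msb} A. Mustafin, X. Sheng and D. Baumann. Revisiting value iteration: unified analysis of discounted and average-reward cases. arXiv:2510.23914.
\bibitem{ot} A. Olshevsky and J. N. Tsitsiklis. Degree fluctuations and the convergence time of consensus algorithms. arXiv:1104.0454.
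\bibitem{puterman} M. L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{sf} P. J. Schweitzer and A. Federgruen. Geometric convergence of value-iteration in multichain Markov decision problems. \emph{Adv. Appl. Probab.} 11, 1979.
\bibitem{white} D. J. White. Dynamic programming, Markov chains, and the method of successive approximations. \emph{J. Math. Anal. Appl.} 6, 1963.
\bibitem{zc} M. Zurek and Y. Chen. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786.
\end{thebibliography}

\appendix
\section{Theorem proofs}

\subsection{Proof of Theorem \ref{thm:center}}\label{app:center}

Here $\theta=\alpha/(1-\alpha)\le1/8$. At the start of an epoch of length $N'$, let $R=\spanv e$ and let $u,b$ be as in \eqref{eq:decomp}. By Lemmas \ref{lem:gap} and \ref{lem:drift},
\[
d=F_0(u)(s_0)+bz(s_0),\qquad|F_0(u)(s_0)|\le R,\qquad|z(s_0)-H_{N'}|\le\theta H_{N'} .
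\]
Both kinds of epoch replace $b=g-\rho-(1-\gamma)e(s_0)$ by $b'=b-d/H_{N'}$. Therefore
\begin{equation}\label{eq:b}
H_{N'}|b'|\le R+\tfrac18H_{N'}|b| .
\end{equation}

The initial offset gives $b=-\max_a[\gamma P_a(s_0)u-\Delta(s_0,a)]$, so $H_1|b|\le R_0$. Suppose that $H_{N'}|b|\le3R_0$ before a calibration epoch of length $N'$. Since $H_{2N'}\le2H_{N'}$, inequality \eqref{eq:b} gives $H_{2N'}|b'|\le\frac{11}4R_0$. Hence the first regular epoch starts with $R=R_0$ and $H_N|b|\le3R_0$.

Now suppose that a regular epoch starts with $R\le Q$ and $H_N|b|\le3Q$, for some $Q\le R_0$. For $x\le R_0$ we have $\psi(x)\le(1-\omega/\max(1,R_0/\delta))x$. By the choice of $N$, the first term of \eqref{eq:upper} is at most $e^{-3}Q\le Q/8$. Since $(1-\gamma)H_N\le1$, the second term is at most
\[
\theta\big(H_N|b|+(1-\gamma)H_NR\big)\le Q/2 .
\]
So the new span is at most $\frac58Q$. By \eqref{eq:b}, $H_N|b'|\le\frac{11}8Q\le3\cdot\frac58Q$. Both inequalities thus hold again with $\frac58Q$ in place of $Q$, and the theorem follows by induction. \qed

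\end{document}
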